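# Online Ranking Without a Metric

Claude

*Autonomous unpublished manuscript*

In online ranking, the ranks $1,\dots,k$ stand for consecutive intervals of a hidden linear score. The learner knows the order of the ranks but not how far apart they are. We ask what this ignorance costs when each prediction is charged the squared distance between the intervals of the predicted rank and the true rank. If the intervals are known, the cumulative loss is at most 4. We prove that if they are unknown, the optimal cumulative loss is $\Theta(\log k/\log\log k)$. The upper bound does not depend on the dimension, the number of rounds, or any margin. We also show that every threshold of margin at least $\epsilon$ can be protected from all but $\mathrm{poly}(1/\epsilon)$ errors, however many other thresholds there are and however small their margins.

## 1 Introduction

Ranking differs from regression in that its labels have an order but no metric. One viewer may hardly distinguish `good` from `very-good` and place both far above `bad`, while another spaces the same ratings quite differently. Crammer and Singer (2005) built the PRank algorithm on this premise. It learns a direction and a set of thresholds, and its mistake bound is governed by the smallest margin among the thresholds. If two ratings are nearly indistinguishable, the bound says almost nothing, even about confusions between ratings that are far apart.

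For two ranks, the perceptron theorem (Novikoff, 1962) can be read as follows. If each mistake is charged the squared gap between the classes, the total charge is bounded by a constant, although the algorithm never learns the size of the gap. We ask whether this remains true for $k$ ranks. Can an algorithm that sees only order perform as well, in the viewer's own metric, as one that is told the metric?

It cannot, and we determine the price up to a constant factor: it is $\log k/\log\log k$. To our knowledge, no bound on this loss that depends on $k$ alone was known.

Section 2 defines the loss and states the main theorem. Section 3 proves the lower bound. Section 4 describes an algorithm that avoids errors above a fixed size, and section 5 combines it with experts for the smaller errors. One estimate is deferred to the appendix.

Several earlier articles are closely related. The analysis of PRank was extended by Manwani and Chandra (2018) and Milidiú and Rocha (2019), again in terms of a margin common to all thresholds. Shashua and Levin (2002) allow each threshold its own margin, in a batch setting. Single-index learners (Kalai & Sastry, 2009; Hu, Tian, & Yang, 2024) handle an unknown monotone link, but they observe numerical labels. Losses measured in a hidden metric appear in contextual search (Liu, Paes Leme, & Schneider, 2020) and in the margin-independent classification of Guruganesh, Liu, Schneider, and Wang (2021), which is closest in spirit to our question. The horizon-free bounds in those two works depend on the dimension.

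## 2 The Score Loss

On round $t$ the algorithm receives $x^t\in\mathbb R^n$ with $\|x^t\|\le1$, predicts $\hat y^t\in\{1,\dots,k\}$, and then sees the rank $y^t$. Sequences are finite, of any length and dimension. A *spacing* is a list
$$-1\le\alpha_1\le\beta_1\le\alpha_2\le\dots\le\alpha_k\le\beta_k\le1 .$$
A *model* of the sequence is a spacing together with a vector $w^*$, $\|w^*\|\le1$, such that $w^*\cdot x^t\in[\alpha_{y^t},\beta_{y^t}]$ for all $t$. For $i<j$ put $d(i,j)=d(j,i)=\alpha_j-\beta_i$, and put $d(i,i)=0$. We call $d(\hat y^t,y^t)$ the *size* of the error on round $t$. The *score loss* is
$$\sum_t d(\hat y^t,y^t)^2 .$$

A round *crosses* the pair $i<j$ if one of $\hat y^t,y^t$ is at most $i$ and the other is at least $j$. Let $M_r$ be the number of rounds that cross $(r,r+1)$, and let $\gamma_r=d(r,r+1)/2$ be the margin of threshold $r$. The ranking loss of Crammer and Singer is $\sum_rM_r$, and the score loss is at least $4\sum_r\gamma_r^2M_r$. When the intervals are points, the score loss is the squared loss of linear regression, with the targets disguised by an unknown order-preserving relabeling.

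Suppose first that the spacing is known. For a vector $w$, nondecreasing sequences $\alpha,\beta$, and an instance $x$, define the *residual* of rank $r$ by
$$\rho(r)=\max\{\alpha_r-w\cdot x,\;w\cdot x-\beta_r,\;0\}.$$
The residual is *quasi-convex*: $\rho(m)\le\max\{\rho(i),\rho(j)\}$ whenever $i\le m\le j$. It also satisfies
$$\alpha_j-\beta_i\le\rho(i)+\rho(j).\tag{2.1}$$
The *projection rule* starts from $w=0$ and, after round $t$, projects $w$ onto $\{w:\alpha_{y^t}\le w\cdot x^t\le\beta_{y^t}\}$. Its analysis is standard (Crammer, Dekel, Keshet, Shalev-Shwartz, & Singer, 2006).

**Lemma 1 (known spacing).** *If $\|w^*\|\le1$ and $w^*\cdot x^t\in[\alpha_{y^t},\beta_{y^t}]$ for all $t$, then the residuals of the projection rule satisfy $\sum_t\rho^t(y^t)^2\le1$.*

**Proof.** Projecting onto a closed convex set that contains $w^*$ decreases $\|w-w^*\|^2$ by at least the squared length of the step. The step on round $t$ has length at least $\rho^t(y^t)$. ∎

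By equation 2.1, predicting a rank of least residual gives score loss at most 4. Our main result concerns algorithms that are told only $k$.

**Theorem 1 (the price of order).** *There are absolute constants $c,C>0$ such that the following holds for all $k\ge16$. Some deterministic algorithm has score loss at most $C\ln k/\ln\ln k$ on every sequence, under every model of that sequence. For every algorithm, even a randomized one, there are a sequence and a model under which the expected score loss is at least $c\ln k/\ln\ln k$. The same two statements hold for $\sum_r\gamma_r^2M_r$.*

## 3 A Lower Bound

The adversary repeatedly introduces a new top rank. The algorithm cannot tell whether this rank sits next to the previous one or far above it.

**Theorem 2 (lower bound).** *Let $J\ge4$ be an integer and let $k\ge J+J^J$. For every deterministic algorithm there are a sequence and a model, with intervals that are points, for which $4\sum_r\gamma_r^2M_r\ge J/60$. For randomized algorithms, half of this bound holds in expectation.*

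**Proof.** Put $a_j=J^{(j-J)/2}$ for $j=1,\dots,J$. Define low ranks $L_j=J+1-j$ and high ranks $H_m=J+m$. Let the vectors $e_0,e_m,e_{m,j}$ be orthonormal. We normalize at the end.

The adversary plays episodes $m=1,2,\dots$. At step $j=1,\dots,J$ of episode $m$ it presents
$$x=e_m-a_je_0+e_{m,j}.$$
If the prediction is at least $H_m$, it answers $L_j$, sets $j_m=j$, and closes the episode. Otherwise it answers $H_m$ and continues. The game stops in one of two cases:

- **Case A.** The sum $S$ of $a_{j_m}^2$ over the closed episodes reaches $J$.
- **Case B.** Some episode $m^*$ receives $J$ high answers.

Each closed episode adds between $J^{1-J}$ and 1 to $S$. Hence at most $J^J$ episodes are played, and $S\le J+1$.

Define $w^*$ as follows. Its coordinate on $e_0$ is 1. Its coordinate on $e_{m,j}$ is $a_j$ if that step received a high answer. In case B its coordinate on $e_{m^*}$ is 1. All other coordinates are zero. Give $L_j$ the score $-a_j$ and $H_m$ the score 0, except that in case B the ranks $H_m$ with $m\ge m^*$ get the score 1. These scores are nondecreasing in the rank, and they equal $w^*\cdot x$ on every example. Since $\sum_{j'<j}a_{j'}^2\le a_j^2/(J-1)$,
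$$\|w^*\|^2\le2+\frac{J+1}{J-1}+\frac{J}{J-1}\le5,\qquad\|x\|^2\le3 .$$

In case A, the last round of episode $m$ crosses the threshold just above $L_{j_m}$, whose gap is at least $a_{j_m}/2$. The squares of these gaps sum to at least $J/4$. In case B, $J$ rounds cross the threshold just below $H_{m^*}$, whose gap is 1. Dividing $w^*$ by $\sqrt5$ and the instances by $\sqrt3$ divides all squared gaps by 15, which gives $J/60$.

Given a randomized algorithm, apply the construction to the deterministic algorithm that predicts a median of its prediction on the input so far. Any threshold crossed by the median is crossed by the random prediction with probability at least $1/2$. ∎

The largest admissible $J$ is of order $\ln k/\ln\ln k$. For bounded $k$, a single round between two far-apart ranks already forces a constant loss. This proves the lower bounds of theorem 1.

## 4 Ranking at a Fixed Resolution

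The adversary of section 3 forces a choice between large and small errors. We now show that if small errors are ignored, the number of ranks does not matter at all.

**Theorem 3 (crossing bound).** *For every $\epsilon\in(0,1]$ there is a deterministic algorithm with the following property. Under every model of the input sequence, each pair with $d(i,j)\ge2\epsilon$ is crossed on at most $O(\epsilon^{-12})$ rounds. The constant is absolute.*

The algorithm searches a tree of ranks. The tree grows by splitting, as a B-tree does (Bayer & McCreight, 1972), but its height is limited by the geometry of the instances. At each node, conflicting opinions are resolved in favor of the one that has gone longest without revision.

We append a zero coordinate to every instance. Before the first round we insert two examples, the negative and the positive unit vector of the new coordinate, with ranks $0$ and $k+1$. The following objects refer to the examples seen so far. Let $K$ be the set of $w$ with $\|w\|\le1$ such that $w\cdot x\le w\cdot x'$ whenever $x$ has lower rank than $x'$. Put
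$$\mathrm{hi}_r(w)=\max_{\mathrm{rank}(x)\le r}w\cdot x,\qquad \mathrm{lo}_r(w)=\min_{\mathrm{rank}(x)\ge r}w\cdot x,$$
and for $i<j$ put
$$g_{ij}=\mathrm{lo}_j-\mathrm{hi}_i,\qquad G(i,j)=\max_Kg_{ij}\in[0,2].$$
The function $g_{ij}$ is concave and positively homogeneous. It can only decrease when examples arrive, when $i$ grows, or when $j$ shrinks. The vector $(w^*,1)/\sqrt2$ always lies in $K$, so $d(i,j)\ge2\epsilon$ implies $G(i,j)\ge\epsilon$ at all times.

**The tree.** Let $\tau=2^{-12}\epsilon^3$. We maintain sets of ranks $P_0\supseteq P_1\supseteq\cdots$, all initially $\{0,k+1\}$. An *$\ell$-cell* is a closed interval between consecutive elements of $P_\ell$. After each round we add the observed rank to $P_0$. Then, as long as some $(\ell+1)$-cell contains elements $p_0<\dots<p_6$ of $P_\ell$ with $G(p_{a-1},p_a)>\tau$ for $a=1,\dots,6$, we split that cell by adding $p_3$ to $P_{\ell+1}$.

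**Lemma 2 (height and width).** *Let $h=\lfloor4/\tau^2\rfloor+1$. Then $P_h=\{0,k+1\}$ at all times. Between rounds, the elements of $P_\ell$ in any $(\ell+1)$-cell can be divided into at most 18 groups such that, for $p,p'$ in one group and $w\in K$,*
$$|\mathrm{hi}_p(w)-\mathrm{hi}_{p'}(w)|\le\tau,\qquad|\mathrm{lo}_p(w)-\mathrm{lo}_{p'}(w)|\le\tau .$$

**Proof.** We claim that if $P_\ell\ne\{0,k+1\}$, then every $\ell$-cell carries a distribution, on seen instances with ranks in the cell, whose variance $\mathbb E\|x-\mathbb Ex\|^2$ is at least $\ell\tau^2/4$. This is trivial for $\ell=0$. An $(\ell+1)$-cell created by a split contains either $[p_0,p_3]$ or $[p_3,p_6]$, say the first. At the time of the split, each of $[p_0,p_1]$ and $[p_2,p_3]$ contains an $\ell$-cell. Since $G(p_1,p_2)>\tau$, the means of their distributions are more than $\tau$ apart. The equal mixture therefore has variance at least $(\ell+1)\tau^2/4$, which proves the claim. Variances in the unit ball are at most 1, so the height bound follows.

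For the groups, let $c_1$ be the left end of the $(\ell+1)$-cell. Let $c_{a+1}$ be the first later element of $P_\ell$ in the cell with $G(c_a,c_{a+1})>\tau$. No split is possible, so there are at most six points $c_a$. Each begins a run of elements of $P_\ell$. If the run ends at $c'_a>c_a$, then $G(c_a,c'_a)\le\tau$. For a seen rank $p$ with $c_a<p<c'_a$ and for $w\in K$,
$$\mathrm{hi}_{c_a}(w)\le\mathrm{lo}_p(w)\le\mathrm{hi}_p(w)\le\mathrm{lo}_{c'_a}(w).$$
We may thus take the first element, the last element, and the interior of each run as groups. ∎

**The voters.** For each level $0\le\ell<h$ and each pair $1\le i<j\le k$ there are two voters.

- The *down voter* lives in the $\ell$-cell $[q,p]$ with $q<j\le p$. Its *anchor* is $p$ and its *objective* is $f=g_{ip}$.
- The *up voter* lives in the $\ell$-cell $[q,p]$ with $q\le i<p$. Its anchor is $q$ and its objective is $f=g_{qj}$.

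The *grade* $\mu$ of a voter is $\max_Kf$ rounded down to a multiple of $\tau$. Grades never increase. The *date* of a voter is the last round that changed its grade, or 0 if there was none.

A down voter *votes* on an instance $x$ if $\mu\ge\epsilon/2$ and some $w\in K$ satisfies
$$f(w)\ge\mu\quad\text{and}\quad\mathrm{lo}_p(w)-w\cdot x\ge\mu .$$
For an up voter the last inequality is replaced by $w\cdot x-\mathrm{hi}_q(w)\ge\mu$. The pseudocode is given in Figure 1.

> **Loop:** For $t=1,2,\dots$
>
> 1. Receive $x^t$. Let the current cell be $[0,k+1]$.
> 2. For $\ell=h-1,\dots,0$, move to an $\ell$-cell inside the current cell, chosen as follows. Consider the level-$\ell$ voters that live inside the current cell and vote on $x^t$. A down voter with anchor $p$ demands a cell inside $[0,p]$. An up voter with anchor $q$ demands a cell inside $[q,k+1]$. In order of date, earliest first, grant each demand that is compatible with those already granted.
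> 3. Choose an end of the final 0-cell. Among the level-0 voters that live there and vote, down voters demand the left end and up voters the right end. The earliest date wins.
> 4. Predict this end, replacing $0$ by $1$ and $k+1$ by $k$.
> 5. Receive $y^t$. Update $K$, the tree, the grades, and the dates.

*Figure 1: The fixed-resolution algorithm. Ties and unconstrained choices are resolved by any fixed rule.*

**Proof of Theorem 3.** Fix a pair with $d(i,j)\ge2\epsilon$. By symmetry it suffices to count the rounds with $y^t\le i$ and $\hat y^t\ge j$. The replacement in step 4 does not affect this count. The down voters of $(i,j)$ always have grade at least $\epsilon-\tau\ge\epsilon/2$, and their cells are nested. On a round that we count, the search either leaves this chain of cells to the right, or follows it to the bottom and takes the right end. So one of the $h+1$ choices goes against the demand that the corresponding down voter $\nu$ would make.

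Fix this choice, and let $\ell$ be the level of $\nu$. The run divides into at most $2/\tau+1$ periods on which the date $t_0$ of $\nu$ is constant. We show that the choice goes against $\nu$ on $O(1/\tau)$ counted rounds per period. The total is then $O(h/\tau^2)=O(\epsilon^{-12})$.

If $\nu$ does not vote on such a round, then adding $x^t$ to the examples of rank at most $i$ lowers its grade and ends the period. Otherwise $\nu$ is overruled by an up voter $\nu'$ of date at most $t_0$. Let $q$ be the anchor of $\nu'$. For a choice in step 2, the conflict means that $q$ is at least the anchor of $\nu$, so $y^t<q$.

Call a level-$\ell$ up voter a *rival* if its date is at most $t_0$ and it lives in the same $(\ell+1)$-cell as $\nu$. For the choice in step 3, require the same 0-cell instead. During the period, the set of rivals can only shrink. Classify the rivals by their grade and by the group of lemma 2 that contained their anchor just after round $t_0$. There are at most $18(2/\tau+1)$ classes. It remains to show that after round $t$, no member of the class of $\nu'$ is still a rival.

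Suppose that a member $\nu''$ is, possibly $\nu'$ itself. Let $\mu\ge\epsilon/2$ be the common grade. Let $w'$ witness the vote of $\nu'$, and let $w''$ maximize the objective of $\nu''$ after round $t$. We show that $w'$ and $w''$ must be both close and far apart.

Mark with $\circ$ the objects as they stood just after round $t_0$. Let $q^\circ$ be the smaller of the anchors of $\nu'$ and $\nu''$ at that time. Let $j^\circ$ be the larger of the upper ranks of their pairs. Put
$$\Phi=\mathrm{lo}^\circ_{j^\circ}-\mathrm{hi}^\circ_{q^\circ}.$$
This function dominates all later objectives of both voters, so $\Phi(w'),\Phi(w'')\ge\mu$. By lemma 2, on $K^\circ$ it exceeds by at most $\tau$ the objective, at time $t_0$, of the voter with upper rank $j^\circ$. By homogeneity,
$$\Phi(w)\le(\mu+2\tau)\|w\|\qquad\text{for }w\in K^\circ.\tag{4.1}$$
Concavity now gives $\|(w'+w'')/2\|\ge1-2\tau/\mu$, and the parallelogram law gives
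$$\|w'-w''\|^2\le16\tau/\mu\le\epsilon^2/128.\tag{4.2}$$

Next let $\phi(w)=w\cdot x^t-\mathrm{hi}_q(w)$, with $\mathrm{hi}_q$ taken before round $t$. This function is 2-Lipschitz, and $\phi(w')\ge\mu$ because $\nu'$ voted. We claim that $\phi(w'')\le2\tau$.

For a choice in step 2, $q$ is a seen rank larger than $y^t$. Since $w''$ lies in the updated set $K$, we have $\phi(w'')\le0$.

For the choice in step 3, the rank $y^t<j$ now belongs to $P_0$. The left end of the new 0-cell of $\nu$ is therefore at least $y^t$, and this end is the new anchor of $\nu''$. Hence $\mathrm{lo}^\circ_{j^\circ}(w'')-w''\cdot x^t\ge\mu$. Together with equation 4.1 this gives $w''\cdot x^t-\mathrm{hi}^\circ_{q^\circ}(w'')\le2\tau$. The claim follows since $\mathrm{hi}_q\ge\mathrm{hi}^\circ_{q^\circ}$.

Thus $\|w'-w''\|\ge(\mu-2\tau)/2\ge\epsilon/8$, which contradicts equation 4.2. ∎

## 5 A Multiplicative Combination

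We combine the algorithm of section 4 with experts for smaller errors by a weighted majority vote (Littlestone & Warmuth, 1994), using product-form updates like those of Cesa-Bianchi, Mansour, and Stoltz (2007). An ordinary vote would spend about $\ln k$ large errors on locating a wide gap. We save a factor of $\ln\ln k$ by letting the weights of the experts responsible for wide gaps grow much faster. This is affordable because theorem 3 lets those experts agree with one another.

There are countably many experts, with initial weights $\pi_e>0$ that sum to at most 1. After seeing $x^t$, each expert announces a quasi-convex *cost* $c^t_e:\{1,\dots,k\}\to[0,1]$. An expert is either *coarse* or *fine*. The costs of coarse experts take values in $\{0,1\}$, and on each round they all vanish at a common rank $z^t$. The master algorithm is given in Figure 2.

> **Input:** A parameter $V\ge4$
>
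> **Initialize:** $W_e=\pi_e$
>
> **Loop:** For $t=1,2,\dots$
>
> 1. Let $C(r)$ and $F(r)$ be the sums of $W_ec_e(r)$ over the coarse and the fine experts, respectively.
> 2. Predict a rank $\hat y$ that minimizes $V\,C(r)+F(r)$. Receive $y$.
> 3. Multiply each coarse weight by $1+\frac V4c_e(\hat y)(1-c_e(y))-\frac12c_e(y)$.
> 4. Multiply each fine weight by $1+\frac1{4V}c_e(\hat y)-\frac12c_e(y)$.

*Figure 2: The master algorithm.*

**Lemma 3 (two-speed bound).** *Every coarse expert satisfies*
$$\sum_tc_e^t(\hat y^t)\le2\sum_tc_e^t(y^t)+\frac{\ln(1/\pi_e)}{\ln(1+V/4)},\tag{5.1}$$
*and every fine expert satisfies*
$$\sum_tc_e^t(\hat y^t)\le8V\Big(\sum_tc_e^t(y^t)+\ln\frac1{\pi_e}\Big).\tag{5.2}$$

**Proof.** Fix a round, and let $m$ be the median of $\hat y,y,z$. By quasi-convexity, coarse costs satisfy $c(m)\le\min\{c(\hat y),c(y)\}$ and fine costs satisfy $c(m)\le c(\hat y)+c(y)$. Comparing $\hat y$ with $m$ in step 2 gives
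$$V\sum_{\text{coarse}}W_ec_e(\hat y)(1-c_e(y))\le V\big(C(\hat y)-C(m)\big)\le F(m)-F(\hat y)\le F(y).$$
Comparing $\hat y$ with $y$ gives $F(\hat y)\le F(y)+VC(y)$. The total weight thus changes by at most
$$\frac{F(y)}4-\frac{C(y)}2+\frac{F(y)+VC(y)}{4V}-\frac{F(y)}2\le0 .$$
Hence no weight ever exceeds 1.

A coarse weight is multiplied by $1+V/4\ge2$ when $c(\hat y)=1$ and $c(y)=0$. It is halved when $c(y)=1$, and is otherwise unchanged. This yields equation 5.1. Equation 5.2 follows from $1+a-b\ge(1+a)(1-b)\ge e^{a/2-2b}$, valid for $a\in[0,1]$ and $b\in[0,\frac12]$. ∎

**Proof of the upper bound in Theorem 1.** Set
$$\delta_0=(\ln k)^{-1/13},\qquad\delta_{b+1}=\delta_b^{3/2},\qquad V=4\delta_0^{-1/4}.$$
Let $B=O(\ln\ln k)$ be the first index with $\delta_B\le k^{-3}$. We use three families of experts, each of total initial weight at most $1/3$. None of them depends on the model, which we now fix.

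*Large errors: size at least $\delta_0$.* Let $z^t$ be the prediction of the algorithm of theorem 3 with $\epsilon=\delta_0/8$. For each pair $i<j$, run a perceptron with a bias term that separates the two sides $\{1,\dots,i\}$ and $\{j,\dots,k\}$. It is trained only on examples from these sides. By the perceptron theorem it errs on at most $16/d(i,j)^2$ of them.

Each pair has a coarse expert of weight $1/(3k^2)$. The expert selects the side that contains $z^t$ if there is one, and the side predicted by its perceptron otherwise. Its cost is the indicator of the other side, so it vanishes at $z^t$.

If $d(i,j)\ge\delta_0/4$, theorem 3 and the perceptron bound give $\sum_tc^t(y^t)=O(\delta_0^{-12})$. Whenever the master crosses $(i,j)$, we have $c^t(\hat y^t)+c^t(y^t)=1$. By equation 5.1, the master crosses each such pair at most
$$N=O\Big((\ln k)^{12/13}+\frac{\ln k}{\ln(1+V/4)}\Big)=O\Big(\frac{\ln k}{\ln\ln k}\Big)$$
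times.

A large error has size in $[2\sigma,4\sigma)$ for some power of two $\sigma\in[\delta_0/4,1]$. The gap between the intervals of $\hat y^t$ and $y^t$ then contains one of the $2/\sigma$ intervals $[m\sigma,(m+1)\sigma]\subseteq[-1,1]$ with $m$ an integer. Let $i$ be the largest rank with $\beta_i\le m\sigma$, and let $j$ be the smallest rank with $\alpha_j\ge(m+1)\sigma$. Then $d(i,j)\ge\sigma$, and the round crosses $(i,j)$. Large errors therefore contribute at most
$$\sum_\sigma(4\sigma)^2\cdot\frac2\sigma\cdot N\le64N .$$

*Medium errors: size in $[\delta_{b+1},\delta_b)$ for some $b<B$.* For each $b<B$, introduce a fine expert for every two nondecreasing sequences $\alpha',\beta'$ of $k$ multiples of $\delta_{b+1}/4$ in $[-2,2]$. There are $(k+1)^{O(1/\delta_{b+1})}$ such experts, and they share the weight $1/(3B)$ equally. Each runs the projection rule with $\alpha',\beta'$, skipping any projection onto an empty set. Its cost is $c(r)=\min\{1,\rho(r)^2/\delta_b^2\}$.

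Consider the expert obtained by rounding the true $\alpha$ down and the true $\beta$ up. Lemma 1 gives $\sum_tc^t(y^t)\le\delta_b^{-2}$. On an error of size $d\in[\delta_{b+1},\delta_b)$, equation 2.1 gives $\rho(\hat y)+\rho(y)\ge d/2$, so that $d^2\le16\delta_b^2(c(\hat y)+c(y))$. By equation 5.2, these errors contribute
$$O(V)\Big(1+\frac{\delta_b^2\ln k}{\delta_{b+1}}\Big)=O(V)\big(1+\delta_b^{1/2}\ln k\big).$$
The sum over $b<B$ is $O\big((\ln k)^{51/52}\ln\ln k\big)$.

*Small errors: size below $k^{-3}$.* These are handled by the next lemma, which is proved in the appendix.

**Lemma 4 (small errors).** *There is a family of fine experts, of total initial weight at most $1/3$, whose presence ensures that errors of size below $k^{-3}$ contribute $O(V^2)$ to the score loss.*

Since $V^2=16(\ln k)^{1/26}$, all three contributions are $O(\ln k/\ln\ln k)$. The bound on $\sum_r\gamma_r^2M_r$ follows, because this sum is at most the score loss. ∎

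## 6 Conclusion

Replacing numerical scores by ordered ranks raises the worst-case cumulative squared error from a constant to $\Theta(\log k/\log\log k)$. The increase comes from a conflict between errors of different sizes: at any fixed resolution, the number of errors can be made independent of $k$.

The master algorithm establishes the optimal loss, but it uses countably many experts and is not efficient. We do not know whether the same bound can be attained in polynomial time, let alone by an update as simple as that of PRank. The best exponent in theorem 3 and the inseparable case also remain open.

## Appendix: Technical Proofs

**A.1 Proof of Lemma 4.** An expert for small errors must guess the small distances up to a factor of two. These distances can be arbitrarily small, so naming them outright would cost unbounded weight. Instead, the expert names a distance only once it matters, and does so relative to the mistake counts of the master.

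*Learners.* Let $M_{ij}^t$ be the number of rounds before $t$ on which the master had $\{\hat y,y\}=\{i,j\}$. A *guess* $u$ assigns to each pair $i<j$ a value $u_{ij}\in\mathbb Z\cup\{\infty\}$. The pair is *on* in round $t$ if
$$4^{u_{ij}}\le k^2(M^t_{ij}+1).$$
A pair that is on stays on. A *start* consists of two sequences $\alpha^0,\beta^0$ of $k$ multiples of $1/k$ in $[-1,1]$.

A start and a guess define a learner. It maintains a point $(w,\alpha',\beta')\in\mathbb R^{n+2k}$, initially $(0,\alpha^0,\beta^0)$. Before round $t$, it projects this point onto the nonempty closed convex set where $\alpha'$ and $\beta'$ are nondecreasing and $\alpha'_j-\beta'_i\ge2^{-u_{ij}}$ for every pair that is on. It then computes the residuals $\rho^t$. After the round it projects onto $\{\alpha'_{y^t}\le w\cdot x^t\le\beta'_{y^t}\}$.

Define the true guess $u^*$ by $2^{-u^*_{ij}}\le d(i,j)<2^{1-u^*_{ij}}$ if $0<d(i,j)<k^{-3}$, and by $u^*_{ij}=\infty$ otherwise. Define the true start by rounding the spacing. For this *true learner*, the point $(w^*,\alpha,\beta)$ lies in every set onto which we project. Its squared distance from the initial point is at most $1+2/k\le2$. The second projection of round $t$ moves by at least $\rho^t(y^t)/\sqrt2$. As in lemma 1, $\sum_t\rho^t(y^t)^2\le4$. If $n_s$ denotes the number of rounds on which the true learner has $\rho^t(y^t)\ge2^{-s-1}$, then
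$$\sum_s4^{-s}n_s\le\frac{16}3\sum_t\rho^t(y^t)^2\le22.\tag{A.1}$$

Let $u^t$ be $u^*$ with $\infty$ substituted at the pairs that are off in round $t$. With the true start, the guess $u^t$ produces the same residuals as $u^*$ through round $t$.

*Experts.* An expert is specified by a positive integer $s$, a start, a set $S$ of pairs, and a finite list of instructions. It holds a guess, initially $\infty$ everywhere. Its cost $c^t(r)$ is the indicator of $\rho^t(r)\ge2^{-s-1}$, where $\rho^t$ is obtained by running the learner for its start and current guess from round 1.

A *tick* is a round on which $\{\hat y^t,y^t\}\in S$ or $c^t(y^t)=1$. An instruction consists of a tick number and, for each pair, either the symbol $\infty$ or an integer offset $o_{ij}\ge0$. The tick numbers in a list are distinct. If the named tick occurs on round $t$, then after that round the expert adopts the guess
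$$u_{ij}=\big\lfloor\log_4\big(k^2(M_{ij}^t+1)\big)\big\rfloor-o_{ij},$$
with $u_{ij}=\infty$ where so indicated.

Write each specification as a string $a_1,\dots,a_m$ of nonnegative integers, and give it the weight
$$\frac13\,2^{-m}\prod_{l=1}^m\frac1{(a_l+1)(a_l+2)}.$$
These weights sum to at most $1/3$.

*Analysis.* Fix the run of the master, and let $\Lambda$ be the contribution of the small errors. Let $s$ be a finite value taken by $u^*$, so that $2^s>k^3$. Let $S_s$ be the set of pairs with $u^*_{ij}=s$, and let $m_s$ be the number of rounds with $\{\hat y^t,y^t\}\in S_s$. Then
$$\sum_s4^{-s}m_s\le\Lambda\le4\sum_s4^{-s}m_s.\tag{A.2}$$

We select in hindsight an expert with parameter $s$, the true start, and the set $S_s$. Call a tick $t$ *stale* if the expert's guess differs from $u^t$. Choose the instructions, one after another, so that the expert adopts $u^t$ after each stale tick. Each stale tick has more pairs on than the preceding one, so there are at most $k^2$ stale ticks. Every round with $c^t(y^t)=1$ is a tick, and therefore
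$$\sum_tc^t(y^t)\le n_s+k^2 .$$

The number of ticks is at most $m_s+n_s+k^2\le4^s(\Lambda+23)$. Since $4^{-u^*_{ij}}M^t_{ij}\le\Lambda$, every offset is at most $\log_4(k^2(\Lambda+1))$. The specification thus consists of $O(k^4)$ integers of size $O(4^s(\Lambda+1))$, and its weight $\pi$ satisfies
$$\ln(1/\pi)=O\big(k^4(s+\ln(2+\Lambda))\big).$$

Consider a round counted by $m_s$. It may be stale. Its pair may be off, which happens on at most $4^s/k^2$ such rounds per pair. In the remaining case, equation 2.1 gives $\rho^t(\hat y^t)+\rho^t(y^t)\ge2^{-s}$, so $c^t(\hat y^t)+c^t(y^t)\ge1$. By equation 5.2,
$$m_s\le\frac{|S_s|\,4^s}{k^2}+O(V)\Big(n_s+k^4\big(s+\ln(2+\Lambda)\big)\Big).$$

We substitute this in equation A.2. Using equation A.1, $\sum_s|S_s|\le k^2$, and $\sum_{2^s>k^3}s\,4^{-s}=O(k^{-6}\ln k)$, we obtain $\Lambda=O(V\ln(2+\Lambda))$. Since $\Lambda$ is finite, $\Lambda=O(V^2)$. ∎
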